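\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\CS}{\mathsf{CS}}
\newcommand{\JE}{\mathsf{JE}_{\CS}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\e}{\mathsf{e}}
\newcommand{\Fm}{\mathsf{Fm}}
\newcommand{\Th}{\mathsf{Th}}
\newcommand{\Log}{\mathsf{L}}
\newcommand{\Ess}{\mathsf{Ess}}
\newcommand{\Con}{\mathcal{C}}
\newcommand{\ax}[1]{\textnormal{\textbf{#1}}}
\newcommand{\pr}[1]{\mathsf{#1}}
\newcommand{\step}{\rightleftarrows}
\newcommand{\seal}[1]{\langle #1\rangle}
\newcommand{\state}[1]{\langle\!\langle #1\rangle\!\rangle}
\newcommand{\num}[1]{\overline{#1}}

\title{The logics of single reasons\\ in explicit non-normal modal logic}
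\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Rohani and Studer proposed the justification logic $\JE$ as a hyperintensional counterpart of the modal logic $\E$. We determine which logical equivalences a single reason of $\JE$ can respect. Assume that the constant specification is schematic and gives every axiom scheme a constant of its own. Then the logics of single terms are exactly the recursively enumerable modal logics that are axiomatized by formulas $\Box A\leftrightarrow\Box B$ and closed under the converse of the rule of equivalence. It follows that $\JE$ is undecidable under this assumption. For every axiomatically appropriate and schematic constant specification, we find one term whose logic is all of $\E$, so that not every reason is hyperintensional. If instead each constant justifies finitely many axioms, then every reason is hyperintensional, and axiomatic appropriateness still suffices to realize~$\E$.
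\end{abstract}

\section{Introduction}

In justification logic~\cite{Art01,AF19,KS19}, a modal statement comes with a term that records why it holds. Under the deontic reading, $[t]F$ says that $t$ is a reason that makes $F$ obligatory. A reason for $F$ need not be a reason for every formula equivalent to $F$. This makes justification logic attractive if one holds, with Faroldi~\cite{Far19,FP19}, that obligation is \emph{hyperintensional}.

To call an operator hyperintensional is only to say that it fails to respect some equivalences. One also wants to know which equivalences it does respect. Consider:
\begin{align}
&\text{You ought to pay and apologize.}\label{eq:i1}\\
&\text{You ought to apologize and pay.}\label{eq:i2}\\
&\text{You ought to pay and apologize, or to pay, apologize and flee.}\label{eq:i3}
\end{align}
The three embedded sentences are classically equivalent. Still, one may wish to identify \eqref{eq:i1} with \eqref{eq:i2} and to keep \eqref{eq:i3} apart. Where to draw such lines is known as the problem of granularity~\cite{BN21}. Each answer yields a weakening of the modal logic $\E$, in which the rule of equivalence
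\begin{equation}\tag{RE}\label{eq:RE}
\frac{A\leftrightarrow B}{\Box A\leftrightarrow\Box B}
\end{equation}
is available only for formulas that count as synonymous.

Rohani and Studer~\cite{RS21} introduced an explicit counterpart $\JE$ of $\E$. It extends the Logic of Proofs by a second sort of terms $\e(\lambda)$, and \eqref{eq:RE} becomes the axiom
\[
(\lambda:(F\to G)\land\lambda:(G\to F))\to([\e(\lambda)]F\to[\e(\lambda)]G)\ .
\]
They prove completeness theorems, and they show that $\JE$ realizes $\E$ if the constant specification $\CS$ is axiomatically appropriate and schematic. In their conclusion they argue that the axiom leaves reasons hyperintensional, since $\e(\lambda)$ transfers only along equivalences that $\lambda$ proves.

However, the same term occurs on both sides of the axiom, so the transfer can be repeated without changing the reason. With a schematic constant specification, a proof term thus acts as a rewrite system. In this paper we determine what these systems can do. Let the \emph{logic of a term} $t$ be the set of modal formulas that become theorems of $\JE$ when every $\Box$ is read as~$[t]$. Call $\CS$ \emph{separating} if it is schematic and each axiom scheme has a constant that justifies this scheme and no other. We prove the following.
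\begin{enumerate}
\item For separating $\CS$, the logics of terms are exactly the recursively enumerable (r.e.) modal logics that are axiomatized by formulas of the form $\Box A\leftrightarrow\Box B$ and closed under the converse of \eqref{eq:RE} (Theorem~\ref{t:main}). In particular, every r.e.\ notion of synonymy that is closed under substitution and implies classical equivalence is captured exactly by one variable-free term. So this one calculus contains all such answers to the problem of granularity.
\item For every axiomatically appropriate and schematic $\CS$, there is a term whose logic is $\E$ (Theorem~\ref{t:collapse}). Thus the assumptions of the realization theorem of~\cite{RS21} already produce a reason that obeys \eqref{eq:RE}.
\item For separating $\CS$, the logic $\JE$ is undecidable, and so is the question whether a given term respects all tautological equivalences (Theorems~\ref{t:undec} and~\ref{t:rice}).
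\item The realization of $\E$ needs axiomatic appropriateness only. If each constant justifies a computable finite list of axioms, then every term is hyperintensional and $\JE$ is decidable (Theorem~\ref{t:finitary}).
\end{enumerate}
The undecidability is not inherited from either component of $\JE$. The logic $\E$ is in coNP~\cite{Var89}, and the Logic of Proofs is decidable for decidable schematic constant specifications~\cite{Mkr97,Kuz00}. Kuznets obtained undecidable versions of the Logic of Proofs by coding computations into a non-schematic constant specification, see~\cite{Kuz08}. Here nine constants suffice, one for each axiom scheme.

Separating constant specifications include the axiomatically appropriate and schematically injective ones, which were used for lower complexity bounds in~\cite{Mil07,BK12}. Achilleos~\cite{Ach15} later removed injectivity from the bounds for satisfiability. We do not know whether results 1 and 3 hold for the total constant specification, which is not separating.

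Sedl\'ar~\cite{Sed21} gives a general semantics that accommodates many kinds of hyperintensional content. There the granularity is fixed by a choice of models, whereas here it is fixed by a term of one given logic. In its form, our main theorem is modelled on Higman's embedding theorem~\cite{Hig61} and on finite specifications with hidden functions~\cite{BT87}, and computing by reversible rewriting goes back to Post~\cite{Pos47}. Our setting has two obstacles of its own. Every rewrite rule has to be a provable equivalence. Moreover, nothing can be hidden: auxiliary data are formulas, so the synonymy that we are implementing acts on them as well.

\section{Justification logic}

We recall the system of~\cite{RS21}. Proof terms, justification terms and formulas are given by
\begin{gather*}
\lambda::=\alpha_i\mid\xi_i\mid(\lambda\cdot\lambda)\mid(\lambda+\lambda)\mid\ !\lambda\ ,\qquad t::=\e(\lambda)\ ,\\
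F::=P_i\mid\bot\mid(F\to F)\mid\lambda:F\mid[t]F\ .
\end{gather*}
The $\alpha_i$ are constants, the $\xi_i$ are variables, and the $P_i$ are atoms. The set of formulas is $\Fm$. Implication associates to the right and application to the left. We put $\neg F:=F\to\bot$, $F\lor G:=\neg F\to G$ and $F\land G:=\neg(F\to\neg G)$, define $\leftrightarrow$ as usual, and write $F\oplus G$ for $\neg(F\leftrightarrow G)$. A \emph{substitution} replaces atoms by formulas. In tautologies and tautological consequence, formulas that begin with a modality count as propositional letters.

The propositional axioms are left implicit in~\cite{RS21}. We fix a standard basis, so that there are nine axiom schemes:
\[
\begin{array}{ll}
\ax{k} & F\to(G\to F)\\
\ax{s} & (F\to(G\to H))\to((F\to G)\to(F\to H))\\
\ax{dn} & \neg\neg F\to F\\
\ax{j} & \lambda:(F\to G)\to(\kappa:F\to\lambda\cdot\kappa:G)\\
\ax{j+} & (\lambda:F\lor\kappa:F)\to(\lambda+\kappa):F\\
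\ax{jt} & \lambda:F\to F\\
\ax{j4} & \lambda:F\to\ !\lambda:\lambda:F\\
\ax{je} & (\lambda:(F\to G)\land\lambda:(G\to F))\to([\e(\lambda)]F\to[\e(\lambda)]G)\\
\ax{je+} & ([\e(\lambda)]F\lor[\e(\kappa)]F)\to[\e(\lambda+\kappa)]F
\end{array}
\]

\begin{definition}[Constant specification]
A \emph{constant specification} $\CS$ assigns to each constant $\alpha$ a set $\CS(\alpha)$ of axioms, which $\alpha$ is said to justify. It is
\begin{enumerate}
\item \emph{axiomatically appropriate} if every axiom lies in some $\CS(\alpha)$;
\item \emph{schematic} if each $\CS(\alpha)$ consists of all instances of some (possibly none) of the schemes;
\item \emph{separating} if it is schematic and for each scheme $\ax{a}$ there is a constant $\alpha_{\ax{a}}$ such that $\CS(\alpha_{\ax{a}})$ is exactly the set of instances of $\ax{a}$;
\item \emph{finitary} if each $\CS(\alpha)$ is finite.
\end{enumerate}
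\end{definition}

The logic $\JE$ has the above axioms, modus ponens, and axiom necessitation, which yields $\alpha:A$ for $A\in\CS(\alpha)$. We write $\vdash F$ for provability in $\JE$. For schematic $\CS$, the theorems are closed under substitution. For axiomatically appropriate $\CS$, we have Internalization: if $\vdash F$, then $\vdash\lambda:F$ for some $\lambda$. Given a set $\Con$ of constants, a \emph{$\Con$-term} is a variable-free proof term all of whose constants are in $\Con$.

For sets of formulas $X,Y$ let
\begin{align*}
\lambda:X&:=\{\lambda:F\mid F\in X\}\ ,\\
X\cdot Y&:=\{G\mid F\to G\in X\text{ for some }F\in Y\}\ ,\\
X\odot Y&:=\{G\mid F\to G\in X\text{ and }G\to F\in X\text{ for some }F\in Y\}\ .
\end{align*}

\begin{definition}[Basic evaluation]
A \emph{basic evaluation} $\varepsilon$ maps atoms to truth values and terms of both sorts to sets of formulas, subject to
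\begin{align*}
\CS(\alpha)&\subseteq\varepsilon(\alpha)\ , & \varepsilon(\lambda)\cdot\varepsilon(\kappa)&\subseteq\varepsilon(\lambda\cdot\kappa)\ ,\\
\lambda:\varepsilon(\lambda)&\subseteq\varepsilon(!\lambda)\ , & \varepsilon(\lambda)\cup\varepsilon(\kappa)&\subseteq\varepsilon(\lambda+\kappa)\ ,\\
\varepsilon(\lambda)\odot\varepsilon(\e(\lambda))&\subseteq\varepsilon(\e(\lambda))\ , & \varepsilon(\e(\lambda))\cup\varepsilon(\e(\kappa))&\subseteq\varepsilon(\e(\lambda+\kappa))\ .
\end{align*}
The relation $\varepsilon\Vdash F$ is classical on atoms, $\bot$ and $\to$. Further, $\varepsilon\Vdash\lambda:F$ iff $F\in\varepsilon(\lambda)$, and $\varepsilon\Vdash[t]F$ iff $F\in\varepsilon(t)$. A \emph{basic model} is a basic evaluation that is factive, i.e.\ $\varepsilon\Vdash\lambda:F$ implies $\varepsilon\Vdash F$.
\end{definition}

\begin{theorem}[Rohani and Studer~\cite{RS21}]\label{t:RS}
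For any $\CS$, a formula is provable in $\JE$ iff it is true in all basic models.
\end{theorem}

Factivity is inconvenient to verify. Following Mkrtychev~\cite{Mkr97}, we can build it into the truth definition. Let $\Vdash^*$ be defined like $\Vdash$, except that
\[
\varepsilon\Vdash^*\lambda:F\quad\text{iff}\quad F\in\varepsilon(\lambda)\text{ and }\varepsilon\Vdash^*F\ .
\]

\begin{lemma}\label{l:star}
If $\vdash F$, then $\varepsilon\Vdash^*F$ for every basic evaluation $\varepsilon$.
\end{lemma}
\begin{proof}
The propositional axioms and modus ponens are clear, and $\ax{jt}$ holds by definition. Each of $\ax{j}$, $\ax{j+}$, $\ax{j4}$, $\ax{je}$, $\ax{je+}$ follows from the corresponding inclusion. For the first three, note that the antecedents also make the formula under the proof term of the conclusion true. Thus all axioms are true, and $\CS(\alpha)\subseteq\varepsilon(\alpha)$ takes care of axiom necessitation.
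\end{proof}

\section{Grains}

\emph{Modal formulas} are built from atoms by $\bot$, $\to$ and $\Box$. A \emph{modal logic} is a set of modal formulas that is closed under tautological consequence and substitution. The logic $\E$ is the least set that contains the tautologies and is closed under modus ponens and \eqref{eq:RE}.

\begin{definition}[Grain]
For an equivalence relation $\approx$ on modal formulas, let $\E[\approx]$ be the set of tautological consequences of
\[
\{\Box A\leftrightarrow\Box B\mid A\approx B\}\ .
\]
We call $\approx$ a \emph{grain} if $A\approx B$ implies both
\begin{enumerate}
\item $A\sigma\approx B\sigma$ for every substitution $\sigma$ of modal formulas, and
\item $A\leftrightarrow B\in\E[\approx]$.
\end{enumerate}
\end{definition}

So we ask that synonymy is a matter of form and that synonymous formulas are equivalent. We do not ask for a congruence relation.

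\begin{lemma}\label{l:grain}
Let $\approx$ be an equivalence relation on modal formulas.
\begin{enumerate}
\item Every $A\in\E[\approx]$ is a tautological consequence of the formulas $\Box B\leftrightarrow\Box C$ such that $B\approx C$ and both $\Box B$ and $\Box C$ occur in $A$ outside the scope of any $\Box$.
\item If $\approx$ is a grain, then $\E[\approx]\subseteq\E$.
\item If $\approx$ is provable equivalence in $\E$, then it is a grain and $\E[\approx]=\E$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Suppose a Boolean valuation $v$ satisfies these formulas and falsifies~$A$. Let $v'$ agree with $v$ on atoms, and let $v'(\Box B)=1$ iff $B\approx C$ for some outermost $\Box C$ in $A$ with $v(\Box C)=1$. Then $v'$ satisfies $\E[\approx]$ and agrees with $v$ on the outermost boxed formulas of $A$. Hence $A\notin\E[\approx]$.

2. We use induction on the modal depth of $A\in\E[\approx]$. For the pairs $B,C$ of claim~1, the formula $B\leftrightarrow C$ is in $\E[\approx]$ and has smaller depth. So it is in $\E$, and \eqref{eq:RE} yields $A\in\E$.

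3. We have $\E[\approx]\subseteq\E$ by \eqref{eq:RE}. Therefore $\E[\approx]$ is closed under \eqref{eq:RE}, and the two logics coincide. The conditions on a grain follow.
\end{proof}

\begin{example}
Let $\simeq$ be an equivalence relation on propositional formulas that is closed under substitution and implies tautological equivalence. Extend it to modal formulas by treating outermost boxed formulas as further atoms. The result is a grain, which is r.e.\ if $\simeq$ is. This covers syntactic identity, intuitionistic equivalence, and equality in all De Morgan algebras with $\to$ read materially. It also covers the relation of being tautologically equivalent and containing the same atoms, which identifies \eqref{eq:i1} with \eqref{eq:i2} but not with \eqref{eq:i3}.
\end{example}

\begin{definition}[Logic and grain of a term]
For a justification term $t$ and a modal formula $A$, let $A^t$ result from $A$ by replacing every $\Box$ with $[t]$. We set
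\[
\Log(t):=\{A\mid\ \vdash A^t\}\qquad\text{and}\qquad A\approx_tB\quad\text{iff}\quad\Box A\leftrightarrow\Box B\in\Log(t)\ .
\]
\end{definition}

Now we can state the main result.

\begin{theorem}[Classification]\label{t:main}
Let $\CS$ be a separating constant specification.
\begin{enumerate}
\item The relations $\approx_t$ are exactly the r.e.\ grains. From an index of an r.e.\ grain $\approx$ one can compute a variable-free term $t$ with ${\approx_t}={\approx}$ and $\Log(t)=\E[\approx]$.
\item A modal logic $L$ is of the form $\Log(t)$ iff
\begin{enumerate}
\item $L$ is r.e.,
\item every member of $L$ is a tautological consequence of members of the form $\Box A\leftrightarrow\Box B$, and
\item $\Box A\leftrightarrow\Box B\in L$ implies $A\leftrightarrow B\in L$.
\end{enumerate}
\end{enumerate}
\end{theorem}

Necessity is shown in Section~\ref{s:rewrite}. The term $t$ is constructed in Section~\ref{s:construction}, using a tool from Section~\ref{s:collapse}.

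\section{Reasons as rewrite systems}\label{s:rewrite}

We use the least evidence function of the Logic of Proofs, cf.~\cite{Mkr97,Kru06}:
\begin{gather*}
\Th(\alpha):=\CS(\alpha)\ ,\qquad\Th(\xi):=\emptyset\ ,\qquad\Th(!\lambda):=\lambda:\Th(\lambda)\ ,\\
\Th(\lambda\cdot\kappa):=\Th(\lambda)\cdot\Th(\kappa)\ ,\qquad\Th(\lambda+\kappa):=\Th(\lambda)\cup\Th(\kappa)\ .
\end{gather*}
Let $\sim_\lambda$ be the least equivalence relation on $\Fm$ that relates $F$ and $G$ whenever both $F\to G$ and $G\to F$ belong to $\Th(\lambda)$.

\begin{lemma}\label{l:rewrite}
Let $\CS$ be arbitrary and $t=\e(\lambda)$.
\begin{enumerate}
\item If $F\sim_\lambda G$, then $\vdash F\leftrightarrow G$. Moreover, $[t]F\leftrightarrow[t]G$ follows by modus ponens from instances of the schemes other than $\ax{jt}$ and from formulas $\alpha:A$ where $\alpha$ occurs in $\lambda$ and $A\in\CS(\alpha)$.
\item $\vdash[t]F\to[t]G$ iff $F\sim_\lambda G$. In particular, $A\approx_tB$ iff $A^t\sim_\lambda B^t$.
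\item $\Log(t)=\E[\approx_t]$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. By induction on $\lambda$, if $H\in\Th(\lambda)$, then $\lambda:H$ follows propositionally from the stated formulas $\alpha:A$ and instances of $\ax{j}$, $\ax{j+}$ and $\ax{j4}$. Apply this to each link of a chain from $F$ to $G$. Then $\ax{jt}$ gives the first assertion and $\ax{je}$ gives the second.

For the other claims, let $X$ be a union of $\sim_\lambda$-classes. Put $\varepsilon_X(\kappa):=\Th(\kappa)$ for all proof terms $\kappa$, and
\[
\varepsilon_X(\e(\kappa)):=\begin{cases}X&\text{if }\kappa=\lambda,\\ \Fm&\text{if $\kappa$ is longer than $\lambda$},\\ \emptyset&\text{otherwise.}\end{cases}
\]
With any truth values for the atoms, this is a basic evaluation. The condition on $\odot$ holds by the choice of $X$. As for $\e(\kappa_1+\kappa_2)$, either its value is $\Fm$, or both $\kappa_i$ are shorter than $\lambda$ and both $\e(\kappa_i)$ have the value $\emptyset$.

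2. One direction is claim~1. For the other, apply Lemma~\ref{l:star} to $\varepsilon_X$, where $X$ is the class of $F$.

3. Clearly $\E[\approx_t]\subseteq\Log(t)$. Suppose a Boolean valuation $v$ satisfies $\E[\approx_t]$ and falsifies $A$. Let $X$ be the union of the classes of all $B^t$ with $v(\Box B)=1$, and evaluate the atoms by $v$. By claim~2, we have $C^t\in X$ iff $v(\Box C)=1$. Hence $A^t$ is false for $\varepsilon_X$ and $\Vdash^*$, and $A\notin\Log(t)$ by Lemma~\ref{l:star}.
\end{proof}

\begin{lemma}\label{l:necessary}
If $\CS$ is schematic, then $\approx_t$ is an r.e.\ grain for every $t$.
\end{lemma}
\begin{proof}
Let $t=\e(\lambda)$. Each $\CS(\alpha)$ is decidable, so $\Th(\lambda)$ is r.e.\ by induction on $\lambda$. Hence $\sim_\lambda$ and $\approx_t$ are r.e. Closure under substitution is inherited from $\JE$. If $A\approx_tB$, then Lemma~\ref{l:rewrite} yields $\vdash A^t\leftrightarrow B^t$, that is, $A\leftrightarrow B\in\Log(t)=\E[\approx_t]$.
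\end{proof}

\section{Realization by a single term}\label{s:collapse}

A Hilbert proof of an equivalence can be replaced by a chain of equivalences of three simple forms. For a set of formulas $\Sigma$, the \emph{$\Sigma$-steps} are the following pairs. They may be used in both directions, and they apply to whole formulas only.
\begin{align}
F&\step F\land A\qquad(A\in\Sigma)\tag{S1}\label{eq:S1}\\
(F\land G)\land(G\to H)&\step((F\land H)\land G)\land(G\to H)\tag{S2}\label{eq:S2}\\
F\land(F\leftrightarrow G)&\step G\land(F\leftrightarrow G)\tag{S3}\label{eq:S3}
\end{align}

\begin{lemma}\label{l:steps}
If $F\leftrightarrow G$ follows from $\Sigma$ by modus ponens, then $F$ and $G$ are connected by a chain of $\Sigma$-steps.
\end{lemma}
\begin{proof}
Write $\sim$ for being connected. We show by induction on derivations that if $H$ follows from $\Sigma$, then $U\sim U\land H$ for all formulas $U$. For $H\in\Sigma$ this is \eqref{eq:S1}. If $H$ is inferred from $D$ and $D\to H$, then
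\begin{align*}
U&\sim U\land D\sim(U\land D)\land(D\to H)\\
&\sim((U\land H)\land D)\land(D\to H)\sim(U\land H)\land D\sim U\land H\ .
\end{align*}
The middle link is \eqref{eq:S2}, and the other four hold by the induction hypothesis. Using \eqref{eq:S3}, we conclude $F\sim F\land(F\leftrightarrow G)\sim G\land(F\leftrightarrow G)\sim G$.
\end{proof}

The next lemma is the usual schematic form of Internalization.

\begin{lemma}\label{l:taut}
Let $\CS$ be schematic and let every axiom be justified by a constant in $\Con$. For each propositional tautology there is a $\Con$-term $\tau$ such that $\Th(\tau)$ contains all its substitution instances.
\end{lemma}
\begin{proof}
Derive the tautology from $\ax{k}$, $\ax{s}$ and $\ax{dn}$. Replacing axioms by constants and modus ponens by application gives a term $\tau$ with the tautology in $\Th(\tau)$. By induction on terms, $\Th(\tau)$ is closed under substitution.
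\end{proof}

\begin{theorem}[An intensional reason]\label{t:collapse}
Let $\CS$ be axiomatically appropriate and schematic, and let $\Con_0$ be a finite set of constants. There is a variable-free justification term $t$ such that
\begin{enumerate}
\item $\vdash F\leftrightarrow G$ implies $\vdash[t]F\leftrightarrow[t]G$, provided that each constant in $F$ and $G$ belongs to $\Con_0$ or justifies no axiom;
\item $\Log(t)=\E$.
\end{enumerate}
\end{theorem}
\begin{proof}
There are only finitely many different sets $\CS(\alpha)$. Choose a finite set $\Con\supseteq\Con_0$ that contains a representative constant for each of them. Let $\gamma$ be the sum of all $\alpha$ and $!\alpha$ with $\alpha\in\Con$. Then $\Sigma:=\Th(\gamma)$ consists of all axioms and all formulas $\alpha:A$ with $\alpha\in\Con$ and $A\in\CS(\alpha)$.

Take $\tau$ from Lemma~\ref{l:taut} for the tautology $Q\to(P\to P\land Q)$. Then $\Th(\tau\cdot\gamma)$ contains all left-to-right implications of \eqref{eq:S1}. Each of the other five directions of \eqref{eq:S1}--\eqref{eq:S3} consists of instances of one tautology, so Lemma~\ref{l:taut} provides a $\Con$-term for it. Let $\lambda$ be the sum of these six terms and $t:=\e(\lambda)$. Then $\sim_\lambda$ contains all $\Sigma$-steps.

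We prove claim~1 with $\Con$ in place of $\Con_0$. In a derivation of $F\leftrightarrow G$, replace every constant that lies outside $\Con$ and justifies some axiom by its representative. Since $\CS$ is schematic, the result is again a derivation. Its last formula is unchanged, so $F\leftrightarrow G$ follows from $\Sigma$ by modus ponens. Lemma~\ref{l:steps} gives $F\sim_\lambda G$, and Lemma~\ref{l:rewrite} gives $\vdash[t]F\leftrightarrow[t]G$.

All constants of a formula $A^t$ lie in $\Con$. Hence $\Log(t)$ is closed under \eqref{eq:RE} and contains $\E$. The converse inclusion follows from Lemmas~\ref{l:rewrite}, \ref{l:necessary} and~\ref{l:grain}.
\end{proof}

So $A\mapsto A^t$ realizes all of $\E$. It is computable in linear time and does not depend on a proof of $A$.

\begin{remark}
Suppose in addition that only finitely many constants justify axioms, and let $\Con_0$ contain them. Then $t=\e(\lambda)$ respects every provable equivalence of $\JE$. The same holds for every $\e(\kappa+\lambda)$, because $\Th(\lambda)\subseteq\Th(\kappa+\lambda)$. By $\ax{je+}$, each reason $\e(\kappa)$ is therefore subsumed by one that is not hyperintensional. This shows that the argument in the conclusion of~\cite{RS21} does not apply to all terms.
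\end{remark}

\section{Terms with a prescribed grain}\label{s:construction}

In this section $\CS$ is separating, and $\Con$ consists of the nine constants $\alpha_{\ax{a}}$. We fix an r.e.\ grain $\approx$.

\subsection{Two auxiliary results}

So far it was harmless if a proof term proved more than we intended. Now we need exact control.

\begin{definition}[Pattern]
\emph{Patterns} are given by
\[
\Pi::=P_i\mid\bot\mid(\Pi\to\Pi)\mid\Box\Pi\mid\alpha_{\ax{k}}:\Pi\ .
\]
An \emph{instantiation} is a map $h$ from patterns to $\Fm$ such that $h(\bot)=\bot$, $h(\Pi\to\Pi')=h(\Pi)\to h(\Pi')$, $h(\alpha_{\ax{k}}:\Pi)=\alpha_{\ax{k}}:h(\Pi)$, and $h(\Box\Pi)=[s]h(\Pi)$ for some justification term $s$ that may depend on $\Pi$.
\end{definition}

The following lemma rests on Hindley's converse principal type theorem. It is proved in Appendix~\ref{ap:exact}.

\begin{lemma}[Exact proof terms]\label{l:exact}
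Let $\Pi$ be a pattern, $Q$ an atom, and $\mu,\nu$ be $\Con$-terms. Let $X$ be one of the sets
\[
\{h(\Pi)\mid h\text{ is an instantiation}\}\ ,\quad\{h(\Pi)\mid h\text{ is an instantiation, }h(Q)\in\Th(\nu)\}\ .
\]
If $X\subseteq\Th(\mu)$, then one can compute a $\Con$-term $\kappa$ with $\Th(\kappa)=X$.
\end{lemma}

We also need a finite description of $\approx$. A \emph{calculus} is a finite set of rules $B_1,\dots,B_n\,/\,B_0$, where $n\geq0$ and the $B_i$ are modal formulas. The formulas \emph{generated} by it form the least set closed under all substitution instances of the rules. Here formulas serve as data, and the rules need not be sound. We write $\pr{eq}(F,G)$ for $\bot\to(F\to G)$. The next lemma is proved in Appendix~\ref{ap:calculus}.

\begin{lemma}\label{l:calculus}
From an index of $\approx$ one can compute a calculus that generates $\pr{eq}(A,B)$ iff $A\approx B$.
\end{lemma}

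We fix such a calculus.

\subsection{The construction}

To pass from $A$ to $B$, our term will run the calculus until it finds $\pr{eq}(A,B)$, and it will transform $A$ into $B$ by $\Sigma$-steps. The intermediate results have to be stored inside the formula that is being rewritten. If they are stored in a logically idle position, then they can be forged. For instance, if $P\approx P\land(Q\to Q)$, then closure under substitution lets any formula appear in the place of $Q$. We therefore store them in a formula that is refutable by $\ax{jt}$, and we withhold $\ax{jt}$ from $\Sigma$.

Let $\gamma$ be the sum of all $\alpha\in\Con\setminus\{\alpha_{\ax{jt}}\}$ and all $!\alpha$ with $\alpha\in\Con$. From now on $\Sigma:=\Th(\gamma)$. This set consists of the instances of the eight schemes other than $\ax{jt}$, together with all $\alpha:A$ where $\alpha\in\Con$ and $A\in\CS(\alpha)$.

\begin{definition}[Seal and state]
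For formulas $U,F,L$ we define the \emph{seal} and the \emph{state}
\begin{align*}
\seal{U,F,L}&:=\alpha_{\ax{k}}:\neg\bigl(U\to((F\to L)\to U)\bigr)\ ,\\
\state{U,F,L}&:=U\oplus\seal{U,F,L}\ .
\end{align*}
\end{definition}

A seal determines its three components. It asserts a proof of a negated tautology, so it is refuted by one instance of $\ax{jt}$. Hence the state $\state{U,F,L}$ is provably equivalent to $U$. We think of $U$ as a working formula, of $F$ as the synonym reached so far, and of $L$ as a list of generated formulas.

The \emph{moves} are the following pairs, again usable in both directions:
\begin{align}
F&\step\state{F,F,\bot}\tag{M1}\label{eq:M1}\\
\state{U,F,L}&\step\state{V,F,L}\tag{M2}\label{eq:M2}\\
\state{U,F,B_n\to\dots\to B_1\to L}&\step\state{U,F,B_n\to\dots\to B_1\to B_0\to L}\tag{M3}\label{eq:M3}\\
\state{U,F,\pr{eq}(F,G)\to L}&\step\state{U,G,\pr{eq}(F,G)\to L}\tag{M4}\label{eq:M4}
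\end{align}
In \eqref{eq:M2}, $U\step V$ is a $\Sigma$-step. In \eqref{eq:M3}, we take a rule $B_1,\dots,B_n\,/\,B_0$ of the calculus, regard $U,F,L$ as atoms that do not occur in it, and apply an arbitrary instantiation to both sides. Otherwise $U,F,G,L$ range over $\Fm$.

\begin{lemma}\label{l:term}
One can compute a $\Con$-term $\lambda$ such that $\sim_\lambda$ is the equivalence relation generated by the moves.
\end{lemma}
\begin{proof}
Consider the implications $H\to H'$ such that $H$ and $H'$ are the two sides of a move, in either order. They fall into finitely many sets $X$ of the forms allowed in Lemma~\ref{l:exact}. The side condition $h(Q)\in\Th(\gamma)$ is needed only for \eqref{eq:M2} with \eqref{eq:S1}.

Fix one such $X$. A member of $X$ follows tautologically from the instances of $\ax{jt}$ that refute its one or two displayed seals and, in the case of \eqref{eq:S1}, from the added conjunct $A\in\Sigma$. All these inferences are instances of one propositional tautology, which depends only on $X$. Let $\tau$ be the term of Lemma~\ref{l:taut} for it. Then $X\subseteq\Th(\mu)$ for $\mu:=\tau\cdot\alpha_{\ax{jt}}\cdot\alpha_{\ax{jt}}\cdot\gamma$, where the factors for absent premises are omitted. By Lemma~\ref{l:exact}, $X=\Th(\kappa_X)$ for a $\Con$-term $\kappa_X$. Let $\lambda$ be the sum of the terms $\kappa_X$.
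\end{proof}

We set $t:=\e(\lambda)$. There is no circularity here: the moves do not mention $t$, although they may be instantiated with it.

\subsection{Synonymous formulas are connected}

\begin{lemma}\label{l:list}
If the calculus generates $D$, then $\state{U,F,L}\sim_\lambda\state{U,F,D^t\to L}$ for all $U,F,L\in\Fm$.
\end{lemma}
\begin{proof}
We use induction on the generation of $D$. Let $D_1,\dots,D_n\,/\,D$ be the last rule instance. By the induction hypothesis we can change the third component from $L$ to $D_n^t\to\dots\to D_1^t\to L$. A move \eqref{eq:M3}, with every $\Box$ instantiated by $[t]$, turns it into $D_n^t\to\dots\to D_1^t\to D^t\to L$. Using the induction hypothesis backwards, we remove $D_n^t,\dots,D_1^t$.
\end{proof}

\begin{lemma}\label{l:lower}
If $A\approx B$, then $A^t\sim_\lambda B^t$.
\end{lemma}
\begin{proof}
We use induction on the modal depth of $A\leftrightarrow B$. Since $\approx$ is a grain, this formula is in $\E[\approx]$. By Lemma~\ref{l:grain}, it is a tautological consequence of formulas $\Box C\leftrightarrow\Box D$ where $C\approx D$ and $C\leftrightarrow D$ has smaller depth. For these, the induction hypothesis gives $C^t\sim_\lambda D^t$. As $\lambda$ is a $\Con$-term, the first claim of Lemma~\ref{l:rewrite} shows that $[t]C^t\leftrightarrow[t]D^t$ follows from $\Sigma$ by modus ponens. Hence so does $A^t\leftrightarrow B^t$. By Lemma~\ref{l:steps}, $A^t$ and $B^t$ are connected by $\Sigma$-steps. Therefore
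\begin{align*}
A^t&\sim_\lambda\state{A^t,A^t,\bot}&&\text{by \eqref{eq:M1}}\\
&\sim_\lambda\state{B^t,A^t,\bot}&&\text{by \eqref{eq:M2}}\\
&\sim_\lambda\state{B^t,A^t,\pr{eq}(A^t,B^t)\to\bot}&&\text{by Lemma~\ref{l:list}}\\
&\sim_\lambda\state{B^t,B^t,\pr{eq}(A^t,B^t)\to\bot}&&\text{by \eqref{eq:M4}}\\
&\sim_\lambda\state{B^t,B^t,\bot}&&\text{by Lemma~\ref{l:list}}\\
&\sim_\lambda B^t&&\text{by \eqref{eq:M1}.}\qedhere
\end{align*}
\end{proof}

\subsection{Connected formulas are synonymous}

A chain of moves may be far more complicated than the one just displayed. Since \eqref{eq:M1} applies to states too, states can be nested, and a state can be replaced by a synonym of it. We control this with an invariant.

For a set $Z$ of seals, let $v_Z$ be the following Boolean valuation of $\Fm$. Atoms and formulas $[s]F$ are false. A seal is true iff it belongs to $Z$. Every other formula $\kappa:F$ is true. Call a seal $z$ \emph{essential} in $H$ if
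\[
v_{Z\cup\{z\}}(H)\neq v_{Z\setminus\{z\}}(H)\quad\text{for some }Z\ .
\]
Let $\Ess(H)$ be the set of these seals. Each of them is a subformula of $H$.

\begin{lemma}\label{l:ess}
\begin{enumerate}
\item If $U\step V$ is a $\Sigma$-step, then $\Ess(U)=\Ess(V)$.
\item $\Ess(\state{U,F,L})=\Ess(U)\cup\{\seal{U,F,L}\}$.
\end{enumerate}
\end{lemma}
\begin{proof}
1. Every $v_Z$ satisfies $\Sigma$. This is clear for the propositional axioms. The final conclusions of $\ax{j}$, $\ax{j+}$ and $\ax{j4}$ begin with a compound proof term, so they are not seals and are true. The axioms $\ax{je}$ and $\ax{je+}$ hold because all formulas $[s]F$ are false. Finally, $\alpha:A$ with $A\in\CS(\alpha)$ is not a seal, since by Lemma~\ref{l:star} no axiom is a negated tautology. It follows that $v_Z(U)=v_Z(V)$ for all $Z$.

2. The seal $z=\seal{U,F,L}$ is longer than $U$, so $v_Z(U)$ does not depend on whether $z\in Z$. The claim follows from $v_Z(U\oplus z)\equiv v_Z(U)+v_Z(z)\pmod 2$.
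\end{proof}

We extend the forgetful translation to all of $\Fm$ by
\begin{gather*}
P^\circ:=P\ ,\qquad\bot^\circ:=\bot\ ,\qquad(F\to G)^\circ:=F^\circ\to G^\circ\ ,\\
([s]F)^\circ:=\Box F^\circ\ ,\qquad(\kappa:F)^\circ:=\bot\ .
\end{gather*}
Call $L$ \emph{correct} if $L^\circ=D_1\to\dots\to D_r\to\bot$, where $r\geq0$ and the calculus generates every $D_i$. Thus $\bot$ is correct, and $G\to L$ is correct iff $G^\circ$ is generated and $L$ is correct.

\begin{lemma}\label{l:upper}
If $A^t\sim_\lambda B^t$, then $A\approx B$.
\end{lemma}
\begin{proof}
Fix $A$. Call a seal $\seal{U,F,L}$ \emph{honest} if
\[
\Ess(U)=\emptyset\quad\text{implies}\quad F^\circ\approx A\text{ and $L$ is correct.}
\]
Call a formula $H$ \emph{good} if all seals in $\Ess(H)$ are honest and
\[
\Ess(H)=\emptyset\quad\text{implies}\quad H^\circ\approx A\ .
\]
By Lemma~\ref{l:ess}, a state $\state{U,F,L}$ is good iff $\seal{U,F,L}$ and all seals in $\Ess(U)$ are honest. We show that one side of a move is good iff the other side is.

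\eqref{eq:M1}. The seal $\seal{F,F,\bot}$ is honest iff $\Ess(F)=\emptyset$ implies $F^\circ\approx A$. So the conditions for $\state{F,F,\bot}$ and for $F$ to be good are the same.

\eqref{eq:M2}. We have $\Ess(U)=\Ess(V)$ by Lemma~\ref{l:ess}, and $F$ and $L$ are unchanged.

\eqref{eq:M3}. The first two components are unchanged. Let $h$ be the instantiation, and put $P\sigma:=h(P)^\circ$ for atoms $P$. Then $h(B_i)^\circ=B_i\sigma$ for all $i$. If $B_1\sigma,\dots,B_n\sigma$ are generated, then so is $B_0\sigma$. Hence one of the two lists is correct iff the other is.

\eqref{eq:M4}. The first and third components are unchanged. If $\pr{eq}(F,G)\to L$ is not correct, then honesty does not depend on the second component. If it is correct, then $\pr{eq}(F^\circ,G^\circ)$ is generated, and so $F^\circ\approx G^\circ$. In both cases one seal is honest iff the other is.

The formulas $A^t$ and $B^t$ contain no seals, and $(A^t)^\circ=A$. So $A^t$ is good. Hence $B^t$ is good, which means $B=(B^t)^\circ\approx A$.
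\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
1. Every $\approx_t$ is an r.e.\ grain by Lemma~\ref{l:necessary}. Given an r.e.\ grain $\approx$, take $t=\e(\lambda)$ as in Lemma~\ref{l:term}. Lemmas~\ref{l:lower}, \ref{l:upper} and~\ref{l:rewrite} yield ${\approx_t}={\approx}$ and $\Log(t)=\E[\approx]$.

2. The logic $\Log(t)=\E[\approx_t]$ satisfies (a)--(c) because $\approx_t$ is an r.e.\ grain. Conversely, let $L$ satisfy (a)--(c), and define $A\approx B$ by $\Box A\leftrightarrow\Box B\in L$. This is an r.e.\ equivalence relation that is closed under substitution. We have $\E[\approx]=L$ by (b), so $\approx$ is a grain by (c). Now claim~1 applies.
\end{proof}

\section{Undecidability}

We define numerals by $\num{0}:=\bot$ and $\num{n+1}:=\bot\to\num{n}$. All numerals except $\num{0}$ are tautologies.

\begin{theorem}[Undecidability]\label{t:undec}
Let $\CS$ be separating. For every r.e.\ set $S\subseteq\mathbb{N}$ there is a variable-free term $t$ such that for all $n$,
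\[
\vdash[t]\num{1}\to[t]\num{n+2}\quad\text{iff}\quad n\in S\ .
\]
Hence $\JE$ is undecidable. It is $\Sigma^0_1$-complete if $\CS$ is r.e.
\end{theorem}
\begin{proof}
Let $\{\num{1}\}\cup\{\num{n+2}\mid n\in S\}$ be one class of $\approx$, and let all other classes be singletons. The members of this class are tautologies without atoms, so $\approx$ is an r.e.\ grain. Apply Theorem~\ref{t:main} and the second claim of Lemma~\ref{l:rewrite}.
\end{proof}

One might hope to exclude the terms that are too coarse. Call $t$ \emph{Boolean} if $\vdash[t]F\leftrightarrow[t]G$ whenever $F\leftrightarrow G$ is a tautology.

\begin{theorem}\label{t:rice}
Let $\CS$ be separating. The set of Boolean terms is undecidable. It is $\Sigma^0_1$-complete if $\CS$ is r.e.
\end{theorem}
\begin{proof}
Write down \eqref{eq:S2}, \eqref{eq:S3}, and \eqref{eq:S1} for each of $\ax{k}$, $\ax{s}$, $\ax{dn}$, using distinct atoms for the schematic letters. This gives five pairs of tautologically equivalent propositional formulas. By Lemma~\ref{l:steps} and closure under substitution, $t$ is Boolean iff $\vdash[t]F\leftrightarrow[t]G$ for these five pairs. This yields the upper bound.

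Let $A\approx_nB$ hold if $A=B$, or if the $n$th Turing machine halts and $A\leftrightarrow B$ is a tautology. Each $\approx_n$ is a grain, and these relations are uniformly r.e. The term that Theorem~\ref{t:main} computes for $\approx_n$ is Boolean iff the $n$th machine halts.
\end{proof}

\section{Finitary constant specifications}

All these constructions rely on one proof term proving infinitely many formulas. If we give this up, then Internalization and realization remain available, and every reason becomes hyperintensional. The proof of the following theorem is in Appendix~\ref{ap:finitary}.

\begin{theorem}\label{t:finitary}
\begin{enumerate}
\item Let $\CS$ be axiomatically appropriate. In each theorem of $\E$, the occurrences of $\Box$ can be replaced by justification terms so that a theorem of $\JE$ results.
\item Let $\CS$ be finitary. For all $t$ and $F$, there are only finitely many $G$ with $\vdash[t]F\to[t]G$.
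\item Let $\CS$ be finitary, with the finite list $\CS(\alpha)$ computable from $\alpha$. Then $\JE$ is decidable.
\end{enumerate}
\end{theorem}

All three assumptions hold if $\alpha_i$ justifies just the $i$th axiom in a computable enumeration.

\section{Conclusion}

For separating constant specifications, we have characterized the logics of single reasons in $\JE$. They are the logics $\E[\approx]$ for r.e.\ grains $\approx$, and they range from the logic of syntactic identity to $\E$ itself. Thus $\JE$ does not favour any particular notion of synonymy, and the price of this generality is undecidability. If every reason is meant to be hyperintensional, one should use a finitary constant specification, which can also keep the logic decidable.

Lemma~\ref{l:necessary} and Theorem~\ref{t:collapse} hold for the total constant specification as well. The proof of Lemma~\ref{l:exact} does not, because each occurrence of a constant may then stand for any scheme. It remains open which grains occur in that case and whether the logic is decidable.

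\appendix

\section{Exact proof terms}\label{ap:exact}

An \emph{implicational formula} is built from atoms by $\to$ alone. These formulas are the simple types of combinatory logic, where the combinators $\mathsf{K}$ and $\mathsf{S}$ have the instances of $\ax{k}$ and $\ax{s}$ as their types.

\begin{theorem}[Hindley~\cite{Hin69}]
Every type of a closed combinatory term over $\mathsf{K}$ and $\mathsf{S}$ is the principal type of some such term.
\end{theorem}

Principal types are computable, so the term can be found by search. Read a combinatory term as a $\Con$-term $\eta$, with $\alpha_{\ax{k}}$ and $\alpha_{\ax{s}}$ for $\mathsf{K}$ and $\mathsf{S}$. Membership in $\Th(\eta)$ is described by the same unification problem as the typing of the combinatory term, except that solutions are taken in $\Fm$. Since $\to$ is a free constructor of $\Fm$, these solutions are the instances of the most general unifier. So $\Th(\eta)$ is the set of all substitution instances of the principal type.

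\begin{proof}[Proof of Lemma~\ref{l:exact}]
A \emph{constraint} is an expression $W\in\Th(\rho)$, where $W$ is an implicational formula and $\rho$ is a $\Con$-term. A substitution $\sigma$ satisfies it if $W\sigma\in\Th(\rho)$. Suppose we have an implicational formula $V$ and constraints $W_i\in\Th(\rho_i)$ for $1\leq i\leq m$ with
\begin{equation}\label{eq:def}
X=\{V\sigma\mid\sigma\text{ satisfies all the constraints}\}\ .
\end{equation}
The formula $W_1\to\dots\to W_m\to V\to V$ is a type of $\mathsf{K}(\cdots(\mathsf{K}(\mathsf{SKK}))\cdots)$, with $m$ outer occurrences of $\mathsf{K}$. By Hindley's theorem, its substitution instances form the set $\Th(\eta)$ for some $\Con$-term $\eta$. Then
\[
\Th(\eta\cdot\rho_1\cdots\rho_m\cdot\mu)=X\cap\Th(\mu)=X\ .
\]

It remains to establish \eqref{eq:def}. We first express three conditions on formulas $w$ and $u$ by constraints. Letters other than $w$ and $u$ are auxiliary atoms and are read existentially.
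\begin{enumerate}
\item $w=\bot$ is expressed by
\[
((x\to w)\to w)\to x\in\Th(\alpha_{\ax{dn}})\ .
\]
\item $w=[s]u$ for some $s$ is expressed by
\[
((y\to y')\to y'')\to(w\to w')\in\Th(\alpha_{\ax{je}})\ ,\qquad y\to(u\to u')\in\Th(\alpha_{\ax{jt}})\ .
\]
Indeed, by the definition of $\land$, the first constraint is solvable exactly if $y=\kappa:(F\to G)$ and $w=[\e(\kappa)]F$ for some $\kappa,F,G$. The second is then solvable exactly if $u=F$.
\item $w=\alpha_{\ax{k}}:u$ is expressed by
\begin{align*}
y\to(w\to z)&\in\Th(\alpha_{\ax{j}})\ , & w'&\in\Th(!\alpha_{\ax{k}})\ ,\\
y'\to(w'\to z)&\in\Th(\alpha_{\ax{j}})\ , & w\to u&\in\Th(\alpha_{\ax{jt}})\ .
\end{align*}
The two constraints on the left share the conclusion $z$, which has the form $\kappa'\cdot\kappa:G$. So they are solvable exactly if $w=\kappa:F$ and $w'=\kappa:F'$ with the same term $\kappa$. Those on the right add that $\kappa=\alpha_{\ax{k}}$, that $F'$ is an instance of $\ax{k}$, and that $u=F$. They put no restriction on $F$.
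\end{enumerate}

Now assign an implicational formula $\Theta^*$ to each subpattern $\Theta$ of $\Pi$. Put $P^*:=P$ and $(\Theta\to\Theta')^*:=\Theta^*\to\Theta'^*$. If $\Theta$ is $\bot$, $\Box\Theta'$ or $\alpha_{\ax{k}}:\Theta'$, let $\Theta^*$ be a fresh atom, the same for all occurrences of $\Theta$. In these cases impose the constraints of 1, 2 or 3, respectively, with $w:=\Theta^*$, $u:=\Theta'^*$, and fresh auxiliary atoms.

A substitution $\sigma$ can be changed on the auxiliary atoms so as to satisfy all constraints iff $\Theta\mapsto\Theta^*\sigma$ is the restriction of an instantiation. Thus \eqref{eq:def} holds with $V:=\Pi^*$ for the first form of $X$. For the second form, add the constraint $Q\in\Th(\nu)$.
\end{proof}

\section{Calculi for enumerable grains}\label{ap:calculus}

We use the standard fact that every r.e.\ relation on $\mathbb{N}$ is the extension of a predicate in the least Herbrand model of a finite set of definite Horn clauses over zero and successor, and that the clauses can be computed from an index. See, e.g.,~\cite{Llo87}.

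\begin{proof}[Proof of Lemma~\ref{l:calculus}]
We write Horn clauses as rules. Atoms play the role of variables, zero is $\bot$, and the successor of $x$ is $\bot\to x$. The predicates are numbered, and each has a fixed arity $n\geq1$. If $p$ has number $i$, then $p(A_1,\dots,A_n)$ stands for $\num{i}\to A_1\to\dots\to A_n$. This formula determines $p$ and its arguments. The binary predicate $\pr{eq}$ has number $0$.

Let $A_0,A_1,\dots$ be a computable enumeration of the modal formulas without repetitions. The following relations on $\mathbb{N}$ are r.e.:
\begin{gather*}
\pr{rel}(m,n):\ A_m\approx A_n\ ,\qquad\pr{bot}(n):\ A_n=\bot\ ,\qquad\pr{atom}(n,i):\ A_n=P_i\ ,\\
\pr{imp}(n,i,j):\ A_n=A_i\to A_j\ ,\qquad\pr{box}(n,i):\ A_n=\Box A_i\ .
\end{gather*}
Take Horn clauses for them, with disjoint auxiliary predicates. To each of these clauses add a premise $\pr{nat}(x)$ for each of its variables $x$, and add the rules $/\,\pr{nat}(\bot)$ and $\pr{nat}(x)\,/\,\pr{nat}(\bot\to x)$. The clauses can then be used with numerals only. So each of the five predicates is generated exactly for the intended tuples of numerals. Finally, add the following rules for $\pr{eq}$ and two new predicates, where all italic letters are atoms:
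\begin{align*}
&/\ \pr{get}(\bot,x\to d,x)\\
\pr{get}(i,d,x)\ &/\ \pr{get}(\bot\to i,y\to d,x)\\
\pr{bot}(n)\ &/\ \pr{val}(n,d,\bot)\\
\pr{atom}(n,i),\ \pr{get}(i,d,x)\ &/\ \pr{val}(n,d,x)\\
\pr{imp}(n,i,j),\ \pr{val}(i,d,x),\ \pr{val}(j,d,y)\ &/\ \pr{val}(n,d,x\to y)\\
\pr{box}(n,i),\ \pr{val}(i,d,x)\ &/\ \pr{val}(n,d,\Box x)\\
\pr{rel}(m,n),\ \pr{val}(m,d,x),\ \pr{val}(n,d,y)\ &/\ \pr{eq}(x,y)
\end{align*}
Every modal formula $D$ is uniquely of the form $D_0\to\dots\to D_{r-1}\to D'$, where $r\geq0$ and $D'$ is not an implication. The formula $\pr{get}(\num{i},D,B)$ is generated iff $i<r$ and $B=D_i$. By induction on $A_n$, it follows that $\pr{val}(\num{n},D,B)$ is generated iff the atoms of $A_n$ are among $P_0,\dots,P_{r-1}$ and $B$ results from $A_n$ by substituting $D_i$ for $P_i$.

Hence $\pr{eq}(A,B)$ is generated iff $A=A_m\sigma$ and $B=A_n\sigma$ for some $A_m\approx A_n$ and some substitution $\sigma$. Since $\approx$ is closed under substitution, this holds iff $A\approx B$.
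\end{proof}

\section{Realization and decidability without schematic constants}\label{ap:finitary}

\begin{proof}[Proof of Theorem~\ref{t:finitary}]
1. Let $A\in\E$ have modal depth $d$. For $0\leq i\leq d$, let $S_i$ be the set of formulas that have an occurrence in $A$ within the scope of exactly $i$ boxes. We choose terms $t_{d-1},\dots,t_0$ in this order. For a Boolean combination $B$ of members of $S_i$, define $B^{(i)}$ by leaving atoms and Boolean connectives unchanged and putting $(\Box C)^{(i)}:=[t_i]C^{(i+1)}$. We ensure by downward induction on $i$ that
\[
B\in\E\quad\text{implies}\quad\vdash B^{(i)}\ .
\]
For $i=d$, such a $B$ contains no box and is a tautology by Lemma~\ref{l:grain}.

Let $i<d$. For all $\Box C,\Box D\in S_i$ with $C\leftrightarrow D\in\E$, the induction hypothesis gives $\vdash C^{(i+1)}\to D^{(i+1)}$. By Internalization and $\ax{j+}$, one term $\lambda_i$ provably proves all of these finitely many implications. Put $t_i:=\e(\lambda_i)$. Then $\ax{je}$ yields $\vdash(\Box C\leftrightarrow\Box D)^{(i)}$ for all these pairs, and claims 1 and 3 of Lemma~\ref{l:grain} complete the induction step. The required formula is $A^{(0)}$.

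2. By induction on $\lambda$, every $\Th(\lambda)$ is finite. So every $\sim_\lambda$-class is finite, and Lemma~\ref{l:rewrite} applies.

3. Let $F$ be given. For a set $\Delta$ of subformulas of $F$ of the forms $P$, $\lambda:G$ and $[s]G$, let $\varepsilon_\Delta$ be the least basic evaluation with $\varepsilon_\Delta\Vdash H$ for all $H\in\Delta$. Its values are finite and can be computed by recursion on terms. For proof terms, follow the clauses for $\Th$ and add at each stage the formulas prescribed by $\Delta$. For $\e(\lambda)$, start with the formulas prescribed by $\Delta$, add the values of $\e(\lambda_1)$ and $\e(\lambda_2)$ if $\lambda=\lambda_1+\lambda_2$, and close under $\odot$ with the finite set $\varepsilon_\Delta(\lambda)$. Hence it is decidable whether
\begin{equation}\label{eq:test}
\varepsilon_\Delta\Vdash^*F\quad\text{for all }\Delta\ .
\end{equation}

If $\vdash F$, then \eqref{eq:test} holds by Lemma~\ref{l:star}. Otherwise Theorem~\ref{t:RS} gives a basic model $\varepsilon$ that falsifies $F$. Let $\Delta$ consist of those subformulas of the three forms that are true in $\varepsilon$. Each value of $\varepsilon_\Delta$ on a term is contained in the corresponding value of $\varepsilon$. By induction on the subformulas $G$ of $F$, using factivity of $\varepsilon$ in the case of a proof term, we get $\varepsilon_\Delta\Vdash^*G$ iff $\varepsilon\Vdash G$. So \eqref{eq:test} fails.
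\end{proof}

\end{document}
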